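# Singular Vector Overlaps of Gaussian Matrices and their Submatrices: a Static Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the formulas of Attal and Allez for the overlaps between the singular vectors of an $M\times N$ Gaussian matrix with mean $A$ and those of an $m\times n$ submatrix. The four dimensions grow proportionally and a positive fraction of the entries is removed. Gaussian integration by parts yields a linear equation for a $2\times2$ matrix, which replaces the singular vector dynamics and the nonlinear differential system. For any $A$ whose spectral data converge, we obtain the overlaps averaged over macroscopic windows in the bulk. This identifies the limit of an individual rescaled mean overlap provided that it exists, as the original derivation assumes. For $A=0$ we also prove existence: the Cauchy-like formulas hold for every pair of indices, uniformly up to the edges.

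## 1 Introduction

Let $A$ be a deterministic real $M\times N$ matrix, let $Z$ have independent standard Gaussian entries, and fix $t>0$. We compare

$$X:=A+\sqrt{t/N}\,Z$$

with the matrix $\tilde X$ obtained by keeping its top left $m\times n$ block and setting the other entries to zero. Throughout, $n\le N\le M$ and $n\le m\le M$, and limits are taken with

$$\Big(\frac NM,\frac nN,\frac mM\Big)\longrightarrow(q,\alpha,\beta)\in(0,1]^3,\qquad \alpha\beta<1. \tag{1.1}$$

The two singular value decompositions are written as follows.

- $Xv_j=\sqrt{\lambda_j}\,u_j$ for $j\le N$, with $\lambda_1\ge\dots\ge\lambda_N$. We complete the $u_j$ into an orthonormal basis of $\mathbb R^M$ and set $\lambda_j=0$ for $j>N$.
- $\tilde X\tilde v_i=\sqrt{\mu_i}\,\tilde u_i$ for $i\le n$, with $\mu_1\ge\dots\ge\mu_n$. We complete the $\tilde u_i$ into an orthonormal basis of $\mathbb R^m\subset\mathbb R^M$ and set $\mu_i=0$ for $i>n$.

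The overlaps are

$$V_{ij}:=\langle\tilde v_i|v_j\rangle^2,\qquad U_{ij}:=\langle\tilde u_i|u_j\rangle^2,\qquad W_{ij}:=\langle\tilde v_i|v_j\rangle\langle\tilde u_i|u_j\rangle .$$

They measure how much of a principal component survives when samples and features are discarded.

Attal and Allez [1], extending their work on symmetric matrices [2], computed the limits of $N\,\mathbb E[V_{ij}]$, $N\,\mathbb E[U_{ij}]$ and $N\,\mathbb E[W_{ij}]$. They let $t$ run as a time, derive the Itô dynamics of the overlaps, and solve three coupled nonlinear partial differential equations for double Stieltjes transforms. They conclude with the inversion formula of Bun, Bouchaud and Potters [3]. These transforms only see averages over many indices, and the existence of a limit for a single pair $(i,j)$ is taken for granted in [1].

We keep their transforms and the inversion formula, but work at fixed $t$. After linearisation, the three transforms are the entries of one $2\times2$ matrix, and this matrix solves a linear equation. The tools are integration by parts and the Poincaré inequality, used as in [4].

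Linear equations for products of two resolvents, and their control by the Ward identity, are familiar from multi-resolvent local laws [5]. The works of this kind closest to ours are those of Riabov, Tikhonov and Bouchaud [6], on covariance matrices sharing part of their samples, and of Cipolloni, Erdős and Kolupaiev [7], on minors of square i.i.d. matrices with a scalar shift. A determinant like our $D$ below appears in [7]. Bousseyroux [8] obtains a related equation for invariant ensembles by replicas. We need no local law, and the random matrix results that we quote concern only the eigenvalues of one matrix.

To pass from averages to single indices when $A=0$, we expand the spectral projections in Hermite polynomials and show that a submatrix retains little of the high degrees. This adapts an idea used by Dembo, Kagan and Shepp [9] for partial sums. A similar decay in the degree is known for linear statistics of submatrices [10, 11].

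Section 2 introduces the resolvents and the identities they satisfy. Section 3 contains the results, and the calculations are in the appendices. Theorem 1 gives the formulas of [1] for a general $A$ with convergent spectral data. They hold for averages in the bulk, and for single indices under the existence assumption of [1], which we do not remove for general $A$. For $A=0$, the main result of [1], Theorem 2 removes that assumption; Appendix E serves only this purpose. Thus, if $A=0$ and the indices are such that $\mu_i\to\mu$ and $\lambda_j\to\lambda$,

$$
\begin{aligned}
N\,\mathbb E[V_{ij}]&\longrightarrow \frac q\Delta\Big((1-\alpha)\,t\bar\mu+\alpha(1-\beta)\,t\bar\lambda+(1-\alpha\beta)\big(\alpha+\tfrac1q\big)t^2\Big),\\
N\,\mathbb E[U_{ij}]&\longrightarrow \frac q\Delta\Big((1-\beta)\,t\bar\mu+\beta(1-\alpha)\,t\bar\lambda+(1-\alpha\beta)\big(1+\tfrac\beta q\big)t^2\Big),\\
N\,\mathbb E[W_{ij}]&\longrightarrow \frac q\Delta\,(1-\alpha\beta)\,t\sqrt{\lambda\mu},
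\end{aligned}\tag{1.2}
$$

where $\bar\lambda:=\lambda-(1+\frac1q)t$, $\bar\mu:=\mu-(\alpha+\frac\beta q)t$ and $\Delta:=(1-\alpha\beta)^2t^2+q(\bar\lambda-\bar\mu)(\alpha\beta\bar\lambda-\bar\mu)$.

## 2 Eigenvalues and Resolvents

Our first assumption concerns the spectra of $A$ and of its $m\times n$ block.

**(H1)** The empirical laws of the $N$ squared singular values of $A$, and of the $n$ squared singular values of its block, converge weakly to probability measures. We denote their Stieltjes transforms by $G^0$ and $\tilde G^0$.

Under (H1), Dozier and Silverstein [12, 13] proved the following. The empirical laws of $(\lambda_j)_{j\le N}$ and $(\mu_i)_{i\le n}$ converge almost surely to deterministic probability measures $\rho$ and $\tilde\rho$. Their transforms

$$G(z):=\int\frac{\rho(d\lambda)}{z-\lambda},\qquad \tilde G(\tilde z):=\int\frac{\tilde\rho(d\mu)}{\tilde z-\mu}$$

extend continuously to $(0,\infty)$ from each half-plane. In particular, $\rho$ has there the continuous density $\rho(\lambda)=\frac1\pi\Im G(\lambda-i0)$, and likewise for $\tilde\rho$.

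The *bulk* is the open subset of $(0,\infty)$ on which the density is positive. We write $\lambda(y)$ and $\mu(x)$ for the quantiles of $\rho$ and $\tilde\rho$, counted from the top. We call $x$ or $y$ a *bulk position* when its quantile lies in the bulk.

Let $c:=\frac1q-1$ and $\tilde c:=\frac\beta q-\alpha$. For $z,\tilde z\in\mathbb C\setminus\mathbb R_+$, set

$$
\begin{aligned}
z_t&:=1-tG(z),& z_t'&:=zz_t-ct,&\zeta&:=z_tz_t',\\
\tilde z_t&:=1-\alpha t\tilde G(\tilde z),&\tilde z_t'&:=\tilde z\tilde z_t-\tilde ct,&\tilde\zeta&:=\tilde z_t\tilde z_t'.
\end{aligned}\tag{2.1}
$$

We linearise on $\mathbb R^M\oplus\mathbb R^N$. Let $E_1,E_2$ be the projections on the two summands, $\Pi$ the projection on $\mathbb R^m\oplus\mathbb R^n$, and $\tau:=\frac1N\operatorname{Tr}$. Write $z=w^2$ and $\tilde z=\tilde w^2$ with $\Im w,\Im\tilde w>0$, and define

$$H:=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad H_0:=\mathbb EH,\qquad R:=(w-H)^{-1},\qquad \tilde R:=\Pi(\tilde w-\Pi H\Pi)^{-1}.$$

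The blocks of all our resolvents are read from the formula

$$\begin{pmatrix}a&-X\\-X^T&b\end{pmatrix}^{-1}=\begin{pmatrix}b\,(ab-XX^T)^{-1}&X(ab-X^TX)^{-1}\\(ab-X^TX)^{-1}X^T&a\,(ab-X^TX)^{-1}\end{pmatrix}.\tag{2.2}$$

The noise acts through the linear map

$$\Sigma[T]:=t\,\tau(E_2T)\,E_1+t\,\tau(E_1T)\,E_2 .$$

By (2.2), $\tau(E_2R)\to wG$ and $\tau(E_1R)\to wG+c/w$. Hence

$$w-\Sigma[\mathbb ER]=\Omega+o(1),\qquad\Omega:=\omega_1E_1+\omega_2E_2,\qquad \omega_1:=wz_t,\quad\omega_2:=z_t'/w .\tag{2.3}$$

Here and below, $o(1)$ for matrices refers to the operator norm, at fixed $z$ and $\tilde z$. Since $\Im\tau(E_aR)\le0$, we have $\Im\omega_a\ge\Im w$, so that $\zeta=\omega_1\omega_2\notin\mathbb R_+$. The same holds with tildes. The deterministic matrices

$$Q:=(\Omega-H_0)^{-1},\qquad\tilde Q:=\Pi(\tilde\Omega-\Pi H_0\Pi)^{-1}$$

therefore have norms at most $1/\Im w$ and $1/\Im\tilde w$, as do $R$ and $\tilde R$.

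Let $T_b:=RE_b\tilde R$ for $b=1,2$. In Appendix A, integration by parts gives

$$\mathbb ER=Q+o(1),\qquad\mathbb E\tilde R=\tilde Q+o(1),\tag{2.4}$$

$$\mathbb ET_b=Q\big(E_b+\Sigma[\mathbb ET_b]\big)\tilde Q+o(1).\tag{2.5}$$

Applying $\tau(E_2\,\cdot)$ to (2.4), we recover the classical equations

$$G(z)=z_t\,G^0(\zeta),\qquad\tilde G(\tilde z)=\tilde z_t\,\tilde G^0(\tilde\zeta).\tag{2.6}$$

The overlaps come from (2.5) in the same way.

## 3 Limits of the Overlaps

### 3.1 The General Case

The transforms of [1] are

$$S_V^{(N)}:=\frac1N\sum_{i\le n,\,j\le N}\frac{V_{ij}}{(\tilde z-\mu_i)(z-\lambda_j)},\qquad S_U^{(N)}:=\frac1N\sum_{i\le m,\,j\le M}\frac{U_{ij}}{(\tilde z-\mu_i)(z-\lambda_j)},$$

$$S_W^{(N)}:=\frac1N\sum_{i\le n,\,j\le N}\frac{\sqrt{\mu_i\lambda_j}\;W_{ij}}{(\tilde z-\mu_i)(z-\lambda_j)} .$$

The answer is expressed through their limits in the absence of noise, so these have to exist.

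**(H2)** The three transforms computed with $A$ in place of $X$ converge pointwise on $(\mathbb C\setminus\mathbb R_+)^2$ to functions $S_V^0$, $S_U^0$ and $S_W^0$.

These limits are holomorphic by Montel's theorem. From now on they are evaluated at $(\zeta,\tilde\zeta)$. By (2.2),

$$K^{(N)}:=\big(\tau(E_aT_b)\big)_{a,b}=\begin{pmatrix}w\tilde w\,S_U^{(N)}&S_W^{(N)}\\S_W^{(N)}&w\tilde w\,S_V^{(N)}\end{pmatrix},$$

$$\big(\tau(E_aQE_b\tilde Q)\big)_{a,b}\longrightarrow K^0:=\begin{pmatrix}\omega_2\tilde\omega_2\,S_U^0&S_W^0\\S_W^0&\omega_1\tilde\omega_1\,S_V^0\end{pmatrix}.$$

Apply $\tau(E_a\,\cdot)$ to (2.5). Every limit point $K$ of the bounded sequence $\mathbb EK^{(N)}$ satisfies

$$K=K^0+t\,K^0JK,\qquad J:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{3.1}$$

Equivalently, $(I-tK^0J)(I+tKJ)=I$. So the determinant

$$D:=\det(I-tK^0J)=(1-tS_W^0)^2-t^2\zeta\tilde\zeta\,S_V^0S_U^0$$

is automatically non-zero, and $K$ is unique. The entries of $K^{(N)}$ have variance $O(N^{-2})$ by (A.1), so $K^{(N)}\to K$ almost surely. Inverting the $2\times2$ matrix, we find that the three transforms converge to

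$$S_V=\frac{z_t\tilde z_t\,S_V^0}{D},\qquad S_U=\frac{z_t'\tilde z_t'\,S_U^0}{z\tilde z\,D},\qquad S_W=\frac{S_W^0(1-tS_W^0)+t\zeta\tilde\zeta\,S_V^0S_U^0}{D}.\tag{3.2}$$

These are the solutions of the differential system of [1].

For $\mu$ and $\lambda$ in the two bulks and $F\in\{V,U,W\}$, let $S_F^\pm:=S_F(\lambda-i0,\mu\pm i0)$ and $\mathcal Z:=2\pi^2\alpha\,\tilde\rho(\mu)\rho(\lambda)$. Define the functions of $(\mu,\lambda)$

$$\bar V:=\frac{\Re[S_V^+-S_V^-]}{\mathcal Z},\qquad\bar U:=\frac{\Re[S_U^+-S_U^-]}{\mathcal Z},\qquad\bar W:=\frac{\Re[S_W^+-S_W^-]}{\sqrt{\mu\lambda}\;\mathcal Z}.\tag{3.3}$$

The null spaces have no preferred basis. We therefore let $U_{0j}$, $U_{i0}$ and $U_{00}$ be the averages of $U_{ij}$ over $n<i\le m$, over $N<j\le M$, and over both ranges. Their means are those of single overlaps when the bases of the null spaces are drawn uniformly and independently. Statements involving $i=0$ assume $\tilde c>0$, and those involving $j=0$ assume $c>0$. The corresponding functions are

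$$
\begin{aligned}
\bar U(0,\lambda)&:=\frac{1}{\pi\lambda\rho(\lambda)}\,\Im\frac{-t\,z_t'S_U^0}{D}&&\text{at }(z,\tilde z)=(\lambda-i0,\,0^-),\\
\bar U(\mu,0)&:=\frac{1}{\pi\alpha\mu\tilde\rho(\mu)}\,\Im\frac{-t\,\tilde z_t'S_U^0}{D}&&\text{at }(z,\tilde z)=(0^-,\,\mu-i0),\\
\bar U(0,0)&:=\frac{t^2S_U^0}{D}&&\text{at }(z,\tilde z)=(0^-,\,0^-).
\end{aligned}\tag{3.4}
$$

Formulas (3.3) and (3.4) are those of [1], except that the factor $z_t\tilde z_t$ in $D$ is missing from the general expression printed there for $\bar U(0,0)$.

**Theorem 1.** *Assume (1.1), (H1) and (H2). The functions (3.3) and (3.4) are well defined and continuous in the bulks. Moreover, for $F\in\{V,U,W\}$:*

*(i) For compact intervals $\mathcal I,\mathcal J$ of bulk positions, almost surely and in mean,*

$$\frac1{nN}\sum_{i/n\in\mathcal I}\;\sum_{j/N\in\mathcal J}NF_{ij}\longrightarrow\int_{\mathcal I}\int_{\mathcal J}\bar F(\mu(x),\lambda(y))\,dy\,dx .$$

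*(ii) Let $x,y$ be bulk positions. Suppose, as in [1], that $N\,\mathbb E[F_{ij}]$ has a common limit along all sequences with $(i/n,j/N)\to(x,y)$. Then this limit is $\bar F(\mu(x),\lambda(y))$.*

*(iii) Both statements hold for $U_{0j}$ and $U_{i0}$, with the average taken over the one remaining index and with the limits (3.4). Also $NU_{00}\to\bar U(0,0)$ almost surely and in mean.*

Given (3.2), it remains to check that $D$ does not vanish at the boundary points used above and to invert the transforms. This is done in Appendices B and C.

### 3.2 The Marchenko-Pastur Case

When $A=0$, both assumptions hold, with

$$G^0(\zeta)=\frac1\zeta,\qquad\tilde G^0(\tilde\zeta)=\frac1{\tilde\zeta},\qquad S_V^0=\frac{\alpha}{\zeta\tilde\zeta},\qquad S_U^0=\frac{\beta}{q\zeta\tilde\zeta},\qquad S_W^0=0 .$$

The measures $\rho$ and $\tilde\rho$ are Marchenko-Pastur laws, whose quantile functions are continuous on $[0,1]$.

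**Theorem 2.** *Assume (1.1) and $A=0$. Then $\bar V,\bar U,\bar W$ are the right-hand sides of (1.2), and for $F\in\{V,U,W\}$,*

$$\max_{1\le i\le n,\;1\le j\le N}\Big|N\,\mathbb E[F_{ij}]-\bar F\big(\mu(i/n),\lambda(j/N)\big)\Big|\longrightarrow0 .$$

*The same holds for $U_{0j}$ if $\tilde c>0$, for $U_{i0}$ if $c>0$, and for $U_{00}$ if both are positive, with*

$$\bar U(0,\lambda)=\frac{(1-\alpha)t}{\alpha\lambda+(1-\alpha)(\frac1q-\alpha)t},\quad\bar U(\mu,0)=\frac{(1-\beta)t}{\mu+(1-\beta)(\frac1q-\alpha)t},\quad\bar U(0,0)=\frac q{1-\alpha q}.\tag{3.5}$$

*Proof.* Appendix D evaluates (3.3) and (3.4), and shows that they are continuous on the closed supports. Appendix E proves that, uniformly in the indices,

$$N\big|\mathbb E[F_{ij}]-\mathbb E[F_{lk}]\big|\le C\Big|\sqrt{\mu(i/n)}-\sqrt{\mu(l/n)}\Big|+C\Big|\sqrt{\lambda(j/N)}-\sqrt{\lambda(k/N)}\Big|+o(1),\tag{3.6}$$

together with the one-index versions for $U_{0j}$ and $U_{i0}$.

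By compactness, it suffices to treat sequences with $(i/n,j/N)\to(x,y)\in[0,1]^2$. Average (3.6) over $(l/n,k/N)$ in a rectangle of bulk positions lying within distance $\delta$ of $(x,y)$. Apply Theorem 1(i), then let $\delta\to0$. For the null spaces, use Theorem 1(iii) instead. ∎

## Appendices

### A Integration by Parts

Let $Y:=H-H_0$. The derivatives of the resolvents in a direction $Y'$ are $RY'R$ and $\tilde RY'\tilde R$. No projection is needed in the second one, because $\tilde R=\Pi\tilde R\Pi$.

For $T\in\{R,T_1,T_2\}$, these formulas give $\|dT\|_{HS}\le CN^{-1/2}\|dZ\|_{HS}$. Also $|\tau(E_a\,dT)|\le CN^{-1/2}\|dT\|_{HS}$. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ then yields

$$\operatorname{Var}\tau(E_aT)=O(N^{-2}).\tag{A.1}$$

Now let $Y'$ be an independent copy of $Y$. Integration by parts reads $\mathbb E[Yf(Y)]=\mathbb E[Y'\,\partial_{Y'}f(Y)]$. For a fixed matrix $T$,

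$$\mathbb E[Y'TY']=\Sigma[T]+\frac tN\big(E_1T^TE_2+E_2T^TE_1\big)=\Sigma[T]+O(\|T\|/N).$$

Using (A.1) to factor the expectations, and then (2.3), we get

$$
\begin{aligned}
\mathbb E[YR]&=\mathbb E[Y'RY'R]=(w-\Omega)\,\mathbb ER+o(1),\\
\mathbb E[YT_b]&=\mathbb E[Y'RY'T_b]+\mathbb E[Y'T_bY'\tilde R]=(w-\Omega)\,\mathbb ET_b+\Sigma[\mathbb ET_b]\,\mathbb E\tilde R+o(1).
\end{aligned}
$$

The resolvent identity is

$$R=Q+Q(Y+\Omega-w)R .$$

Its expectation gives $\mathbb ER=Q+o(1)$. The same argument on the range of $\Pi$ gives $\mathbb E\tilde R=\tilde Q+o(1)$. Multiplying the identity on the right by $E_b\tilde R$ before taking the expectation gives (2.5).

### B Boundary Values

#### B.1 The Arguments of the Initial Transforms

Let $\eta_a:=\Im\omega_a$ and

$$\gamma(z):=\max\Big(|\omega_1|\sqrt{\eta_2/\eta_1},\;|\omega_2|\sqrt{\eta_1/\eta_2}\Big).$$

There are two kinds of boundary points.

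- Let $z\to\lambda\pm i0$ with $\lambda$ in the bulk. Then $w\to\pm\sqrt\lambda$, both $\omega_a$ converge, and both $\eta_a$ tend to $\pi t\sqrt\lambda\,\rho(\lambda)>0$. So $\zeta$ has a limit outside $\mathbb R_+$, and $\gamma$ stays bounded.
- Let $c>0$ and $z\uparrow0$. Then $z_t\ge1$ and $z_t'\le-ct$, so (2.6) gives $|G(z)|\le z_t/|\zeta|\le1/(ct)$. Hence $\rho$ has no atom at zero, $G(0^-)$ is finite, and $\zeta$ has a negative limit. The $\omega_a$ are purely imaginary, so $\gamma=|\zeta|^{1/2}$ stays bounded.

The same holds with tildes. Since the $S_F^0$ are continuous on $(\mathbb C\setminus\mathbb R_+)^2$, both $D$ and the numerators in (3.2) extend continuously to these points.

#### B.2 The Denominator

We show that $|D|$ is bounded away from zero, uniformly in $\tilde z$, as long as $\gamma(z)$ is bounded.

First we equalise the two imaginary parts. Let $\Lambda:=(\eta_1/\eta_2)^{1/4}E_1+(\eta_2/\eta_1)^{1/4}E_2$. Since $\Lambda H_0\Lambda=H_0$, the matrix $B:=\Lambda Q\Lambda$ satisfies

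$$B=(\Lambda^{-2}\Omega-H_0)^{-1},\qquad\|\Lambda^{-2}\Omega\|=\gamma,\qquad\Im B=-\sqrt{\eta_1\eta_2}\,BB^*=-\sqrt{\eta_1\eta_2}\,B^*B .$$

By (2.3) and (2.4), $t\tau(E_1Q)\to w-\omega_2$ and $t\tau(E_2Q)\to w-\omega_1$. Taking imaginary parts,

$$\lim t\,\tau(E_aBB^*)=1-\frac{\Im w}{\eta_{3-a}}\le1 .$$

The same bound holds for $\tilde B:=\tilde\Lambda\tilde Q\tilde\Lambda$.

Put $k_{ab}:=\lim t\,|\tau(E_aBE_b\tilde B)|$. Then $k_{12}=k_{21}=t|S_W^0|$ and $k_{11}k_{22}=t^2|\zeta\tilde\zeta S_V^0S_U^0|$. Since $\tilde B=\tilde B\Pi$, the Cauchy-Schwarz inequality gives, for $a=1,2$,

$$k_{aa}+k_{12}\le\limsup\Big(t\tau(\Pi E_aBB^*)\;t\tau(E_a\tilde B^*\tilde B)\Big)^{1/2}\le\Big(1-\liminf t\tau\big((I-\Pi)E_aBB^*\big)\Big)^{1/2}.\tag{B.1}$$

Because $\alpha\beta<1$, there are $\varepsilon>0$ and an index $a$ such that $(I-\Pi)E_a$ has rank at least $2\varepsilon N$ for large $N$. By (H1), there is a $C$ such that $H_0$ has at most $\varepsilon N$ eigenvalues outside $[-C,C]$. So all but $\varepsilon N$ eigenvalues of $BB^*$ are at least $(C+\gamma)^{-2}$, and

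$$t\tau\big((I-\Pi)E_aBB^*\big)\ge t\varepsilon\,(C+\gamma)^{-2}=:2\delta .$$

The right-hand side of (B.1) is thus at most $1-\delta$ for this index, and at most $1$ for the other. We conclude that

$$|D|\ge(1-k_{12})^2-k_{11}k_{22}\ge(1-k_{12})\,\delta\ge\delta^2 .$$

Together with B.1, this proves that (3.3) and (3.4) are well defined and continuous.

### C Inversion in the General Case

We work on the almost sure event where the two spectral laws converge and the transforms converge on a countable dense set. Let

$$\nu_F^{(N)}:=\frac1N\sum_{i,j}F_{ij}\,\delta_{(\mu_i,\lambda_j)},$$

with the same ranges of indices as in $S_F^{(N)}$. Every row and column of $(|F_{ij}|)$ has sum at most one. Hence

$$\text{any }\varepsilon N\text{ rows or columns contribute at most }\varepsilon\text{ to }|\nu_F^{(N)}|.\tag{C.1}$$

In particular, these measures are bounded and tight.

Let $\nu_F$ be a limit point. For $F=V,U$, its double Stieltjes transform is $S_F$. Therefore

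$$\frac1{2\pi^2}\,\Re\big[S_F(\lambda-i\varepsilon,\mu+i\varepsilon)-S_F(\lambda-i\varepsilon,\mu-i\varepsilon)\big]$$

is the convolution of $\nu_F$ with the Poisson kernel of width $\varepsilon$ in each variable. By Appendix B, it converges locally uniformly on the product of the bulks as $\varepsilon\to0$. So $\nu_F$ has there the density $\alpha\bar F\tilde\rho\rho$. For $F=W$, apply the same argument to $\sqrt{\mu\lambda}\,\nu_W$; the quadratic decay of the Poisson kernel absorbs the weight.

By (C.1), the boundary of the rectangle $\mu(\mathcal I)\times\lambda(\mathcal J)$ carries no mass asymptotically. Selecting eigenvalues in this rectangle differs from selecting $(i/n,j/N)\in\mathcal I\times\mathcal J$ by $o(N)$ rows and columns. This gives (i) almost surely, and in mean by bounded convergence.

For (ii), call the limit $\ell$. As it is reached along every admissible sequence,

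$$\lim_{\delta\to0}\;\limsup_{N\to\infty}\;\max_{|i/n-x|\le\delta,\;|j/N-y|\le\delta}\big|N\,\mathbb E[F_{ij}]-\ell\big|=0 .$$

Statement (i) and the continuity of $\bar F$ then identify $\ell$.

For (iii), let $\tilde c>0$. As $\tilde\rho$ has no atom at zero, (C.1) shows that the part $i>n$ of $\nu_U^{(N)}$ converges to the restriction of $\nu_U$ to $\{\mu=0\}$. For non-real $z$ near the bulk, the Stieltjes transform of this restriction is

$$\lim_{\tilde z\uparrow0}\tilde zS_U=-\frac{\tilde ct\,z_t'S_U^0}{zD}\Big|_{\tilde z=0^-}.$$

Its density in the bulk is therefore $\tilde c\,\bar U(0,\lambda)\rho(\lambda)$, and we conclude as above since $(m-n)/N\to\tilde c$. In the same way, when $c>0$ the part $j>N$ has limiting density $c\alpha\,\bar U(\mu,0)\tilde\rho(\mu)$. The part with both $i>n$ and $j>N$ has limiting mass $\lim_{z,\tilde z\uparrow0}z\tilde zS_U=c\tilde c\,\bar U(0,0)$. This completes the proof of Theorem 1.

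### D Inversion in the Marchenko-Pastur Case

By scaling, we take $t=1$. Let $\kappa:=\alpha\beta/q$. Equations (2.1) and (2.6) give

$$\frac1G=z_t'=\zeta+1,\qquad zz_t=\zeta+\frac1q,\qquad\frac1{\tilde G}=\tilde z_t'=\tilde\zeta+\alpha,\qquad\tilde z\tilde z_t=\tilde\zeta+\frac\beta q .$$

Thus $z\zeta=(\zeta+1)(\zeta+\frac1q)$ and $\tilde z\tilde\zeta=(\tilde\zeta+\alpha)(\tilde\zeta+\frac\beta q)$. Put $(a,b):=(1,\alpha)$ for $F=V$ and $(a,b):=(\frac1q,\frac\beta q)$ for $F=U$. Then (3.2) becomes

$$S_F=\frac{b\,\zeta\tilde\zeta}{(\zeta+a)(\tilde\zeta+b)(\zeta\tilde\zeta-\kappa)},\qquad S_W=\frac{\kappa}{\zeta\tilde\zeta-\kappa}.$$

Take $z=\lambda-i0$, and let $\xi$ be the value of $\tilde\zeta$ at $\mu-i0$. In the bulks, $\zeta$ and $\xi$ are non-real roots of the two quadratics above, so

$$\zeta+\zeta^*=\bar\lambda,\quad|\zeta|^2=\frac1q,\quad|\zeta+a|^2=a\lambda,\qquad\xi+\xi^*=\bar\mu,\quad|\xi|^2=\kappa,\quad|\xi+b|^2=b\mu .$$

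In particular, $\pi\rho=-\Im\zeta/\lambda$ and $\pi\alpha\tilde\rho=-\Im\xi/\mu$. The common denominator comes from

$$h:=\frac{(\zeta-\xi)(\zeta-\xi^*)}{\zeta}=\zeta+\alpha\beta\zeta^*-\bar\mu,\qquad|h|^2=\frac{(1-\alpha\beta)^2}{q}+(\bar\lambda-\bar\mu)(\alpha\beta\bar\lambda-\bar\mu)=\frac\Delta q .$$

Since $|\xi|=\sqrt{\alpha\beta}\,|\zeta|$, it stays away from zero up to the edges.

We have $\zeta\xi-\kappa=\xi(\zeta-\xi^*)$, and $S^+$ is obtained from $S^-$ by exchanging $\xi$ and $\xi^*$. Subtracting,

$$\frac{S_W^--S_W^+}{2\pi i\alpha\tilde\rho}=\frac\mu h,\qquad\frac{S_F^--S_F^+}{2\pi i\alpha\tilde\rho}=\frac{\zeta+b}{(\zeta+a)h}=\frac{g}{\lambda h},\qquad g:=\zeta+\frac ba\zeta^*+b+\frac1{qa}.$$

By (3.3), it remains to take imaginary parts and divide by $\pi\rho$, and also by $\sqrt{\mu\lambda}$ for $W$. This gives

$$\bar W=\frac{(1-\alpha\beta)\sqrt{\lambda\mu}}{|h|^2},\qquad\bar F=\frac{\Im(g^*h)}{|h|^2\,\Im\zeta}=\frac{(1-\frac ba)\bar\mu+(\frac ba-\alpha\beta)\bar\lambda+(1-\alpha\beta)(b+\frac1{qa})}{|h|^2},$$

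which are the expressions in (1.2).

For the null spaces, we use $S_U^0/D=(\beta/q)/(\zeta\tilde\zeta-\kappa)$, with $\zeta=-1/q$ at $z=0^-$ and $\tilde\zeta=-\beta/q$ at $\tilde z=0^-$. The fractions whose imaginary parts appear in (3.4) become $\frac{\zeta+1}{\zeta+\alpha}$ and $\beta\frac{\xi+\alpha}{\xi+\alpha\beta}$. Hence

$$\bar U(0,\lambda)=\frac{1-\alpha}{|\zeta+\alpha|^2},\qquad\bar U(\mu,0)=\frac{\alpha\beta(1-\beta)}{|\xi+\alpha\beta|^2},\qquad\bar U(0,0)=\frac q{1-\alpha q}.$$

Expanding the moduli gives (3.5). Either of $\tilde c>0$ and $c>0$ implies $\alpha q<1$, hence $|\zeta|>\alpha$ and $|\xi|>\alpha\beta$. So these denominators also stay away from zero.

### E Regularity in the Indices

We prove (3.6), with $A=0$ and $t=1$. Let $\Psi_j(X)$ be $v_jv_j^T$, $u_ju_j^T$ or $u_jv_j^T$, according as $F=V$, $U$ or $W$, and define $\tilde\Psi_i$ likewise. With the scalar product $\langle\Phi,\Psi\rangle:=\mathbb E\operatorname{Tr}(\Phi^T\Psi)$ and its norm $\|\cdot\|$,

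$$\mathbb E[F_{ij}]=\langle\tilde\Psi_i,\Psi_j\rangle,\qquad\|\Psi_j\|=\|\tilde\Psi_i\|=1 .$$

The function $\Psi_j$ is *equivariant*: replacing $X$ by $O_1XO_2^T$, with $O_1,O_2$ orthogonal, multiplies it on each side by the corresponding orthogonal matrix.

Write $\Phi=\sum_{d\ge0}\Phi^{(d)}$ for the orthogonal expansion in Hermite polynomials of total degree $d$ in the entries of $Z$. It commutes with orthogonal substitutions, so it preserves equivariance. The components of a function of $\tilde X$ depend only on $\tilde X$. We set $L:=\lceil\log^2N\rceil$.

#### E.1 High Degrees

We may assume $\beta<1$; otherwise $\alpha<1$, and we use columns instead of rows in this subsection. Let $P$ be a uniformly distributed orthogonal projection of rank $m$ in $\mathbb R^M$, and let $\theta_d^2$ be the operator norm of $\mathbb E[P^{\otimes d}]$. It is non-increasing in $d$. We claim that, for $\Phi$ equivariant and $\tilde\Phi$ a function of $\tilde X$,

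$$|\langle\tilde\Phi^{(d)},\Phi^{(d)}\rangle|\le\theta_d\,\|\tilde\Phi^{(d)}\|\,\|\Phi^{(d)}\|,\qquad\theta_d^2\le(m/M)^{d/8}+Cd^8M^{-3}.\tag{E.1}$$

*Proof.* Components of degree $d$ are identified isometrically with symmetric tensors in $(\mathbb R^M\otimes\mathbb R^N)^{\otimes d}$, here with matrix coefficients. For a fixed projection $P$, conditional expectation given $PX$ acts as $P^{\otimes d}$ on the row indices [14, Chapter 4]. By equivariance,

$$\big\|\mathbb E[\Phi^{(d)}\,|\,PX]\big\|^2=\langle\Phi^{(d)},P^{\otimes d}\Phi^{(d)}\rangle$$

is the same for all $P$ of rank $m$. Averaging over $P$ bounds it by $\theta_d^2\|\Phi^{(d)}\|^2$. As $\tilde\Phi^{(d)}$ depends only on the first $m$ rows, the first inequality follows.

For the second, let $P_0$ project on $m$ coordinates chosen uniformly. Then $\mathbb E[P_0^{\otimes d}]$ is diagonal. Its entry at $e_{a_1}\otimes\dots\otimes e_{a_d}$ is at most $(m/M)^r$, where $r$ is the number of distinct $a_s$. Either $r\ge d/8$, or some value occurs at least eight times. Hence

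$$\mathbb E[P_0^{\otimes d}]\le(m/M)^{d/8}I+\sum_{|S|=8}\;\sum_{a=1}^M(e_ae_a^T)^{\otimes S},$$

where the last operator acts on the factors in $S\subset\{1,\dots,d\}$.

Conjugate by $O^{\otimes d}$, with $O$ Haar orthogonal, and average. The left side becomes $\mathbb E[P^{\otimes d}]$, and each $e_a$ becomes a uniform unit vector $e$. With $e'$ an independent copy,

$$\big\|\mathbb E(ee^T)^{\otimes8}\big\|_{HS}^2=\mathbb E\langle e|e'\rangle^{16}\le CM^{-8}.$$

There are at most $d^8M$ terms, each of operator norm $O(M^{-4})$. ∎

#### E.2 Low Degrees

Let $\delta_{jk}:=|\sqrt{\lambda(j/N)}-\sqrt{\lambda(k/N)}|$. We claim that, uniformly in $d\le L$ and $1\le j,k\le N$,

$$\|\Psi_j^{(d)}\|\le\frac{C(d+1)^2}{\sqrt N},\qquad\|\Psi_j^{(d)}-\Psi_k^{(d)}\|\le\frac{C(d+1)^4}{\sqrt N}\big(\delta_{jk}+o(1)\big).\tag{E.2}$$

*Proof.* Write $s_j:=\sqrt{\lambda_j}$.

**Reduction to one variable.** Let $\Phi$ be an equivariant polynomial of degree at most $d$. For each $X$, there is a polynomial $p_X$ of degree at most $d$ such that

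$$\operatorname{Tr}\big(\Psi_j(X)^T\Phi(X)\big)=p_X(s_j)\quad\text{for all }j\le N.$$

Indeed, by equivariance the left side is $\Phi(\operatorname{diag}s)_{jj}$. For $j=1$ this polynomial is symmetric in $s_2,\dots,s_N$. It can thus be expressed, with weighted degree at most $d$, through $s_1$ and the power sums $\sum_{k\ge2}s_k^r=\sum_ks_k^r-s_1^r$. So it equals $\sum_{r\le d}f_r(s)\,s_1^r$, with each $f_r$ symmetric in all the variables. Permuting the indices gives the claim for every $j$.

Since the $\Psi_j(X)$ are orthonormal, Bessel's inequality gives $\sum_jp_X(s_j)^2\le\|\Phi(X)\|_{HS}^2$.

**Spreading of the singular values.** Let $a_\pm:=\sqrt{M/N}\pm1$. The Marchenko-Pastur law $\sigma_N$ of the singular values has on $[a_-,a_+]$ the density

$$\frac{\sqrt{(a_+^2-s^2)(s^2-a_-^2)}}{\pi s}\ge\frac1\pi\sqrt{(a_+-s)(s-a_-)} .$$

We use two classical estimates.

- The expected empirical distribution function of the $s_j$ is uniformly within $O(N^{-1/2})$ of that of $\sigma_N$, including when $N/M$ is close to one [15].
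- Each of the events $s_1>a_++u$ and $s_N<a_--u$ has probability at most $e^{-Nu^2/2}$ [16, Theorem II.13].

Replacing one row changes $X^TX$ by rank at most two, hence the empirical distribution function by at most $2/N$. Apply the bounded differences inequality at the $N$ quantiles of $\sigma_N$. We obtain an event $\mathcal E$, of probability at least $1-N^{-3}$ for large $N$, on which the Kolmogorov distance to $\sigma_N$ is $O(N^{-1/4})$ and all the $s_j$ lie in

$$I_N:=[a_--N^{-1/4},\,a_++N^{-1/4}].$$

On $\mathcal E$ we have $|s_j-s_k|\le\delta_{jk}+o(1)$ uniformly. Moreover $N^{-1/4}=o(L^{-4})$. So on $\mathcal E$, for $d\le L$, every subinterval of $I_N$ of length $\frac12(d+1)^{-2}$ contains at least $N(d+1)^{-4}/C$ singular values.

**Polynomial bounds.** As $I_N$ has length at least $2$, Markov's inequality for polynomials gives $\max_{I_N}|p_X'|\le d^2\max_{I_N}|p_X|$. So $|p_X|$ is at least half of its maximum on a subinterval of length $\frac12(d+1)^{-2}$. Combining this with Bessel's inequality, we get on $\mathcal E$

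$$\max_{I_N}|p_X|\le\frac{C(d+1)^2}{\sqrt N}\|\Phi(X)\|_{HS},\qquad\max_{I_N}|p_X'|\le\frac{C(d+1)^4}{\sqrt N}\|\Phi(X)\|_{HS}.$$

By Cauchy-Schwarz, the complement of $\mathcal E$ contributes at most $N^{-3/2}\|\Phi\|$ to $\langle\Psi_j,\Phi\rangle=\mathbb E[p_X(s_j)]$. Therefore $|\langle\Psi_j,\Phi\rangle|$ and $|\langle\Psi_j-\Psi_k,\Phi\rangle|$ are bounded by $\|\Phi\|$ times the respective right-hand sides of (E.2). Choosing $\Phi=\Psi_j^{(d)}$ and $\Phi=\Psi_j^{(d)}-\Psi_k^{(d)}$ proves the claim. ∎

#### E.3 Summing over the Degrees

The block of $\tilde X$ is itself a Gaussian matrix, with the same normalisation up to the factor $\sqrt{n/N}$. So (E.2) also holds for the $\tilde\Psi_i$, with the quantiles of $\tilde\rho$.

We use (E.1) and (E.2) for $d\le L$, and (E.1) with Cauchy-Schwarz for $d>L$:

$$N\big|\langle\tilde\Psi_i,\Psi_j-\Psi_k\rangle\big|\le C\big(\delta_{jk}+o(1)\big)\sum_{d\le L}(d+1)^6\theta_d+2N\theta_L .$$

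By (E.1), the sum is bounded and $N\theta_L\to0$. The term $N|\langle\tilde\Psi_i-\tilde\Psi_l,\Psi_k\rangle|$ is bounded in the same way, which proves (3.6).

For the null spaces, take $\Psi_0:=\frac1{M-N}\sum_{j>N}u_ju_j^T$ and $\tilde\Psi_0:=\frac1{m-n}\sum_{i>n}\tilde u_i\tilde u_i^T$. The first is equivariant and the second is a function of $\tilde X$. Their norms are $O(N^{-1/2})$ when $c>0$ and $\tilde c>0$ respectively. They therefore satisfy the first bound of (E.2), and the same summation gives the regularity of $N\,\mathbb E[U_{i0}]$ and $N\,\mathbb E[U_{0j}]$.

## References

[1] E. Attal and R. Allez. Eigenvector overlaps of random covariance matrices and their submatrices. arXiv:2501.08768, 2025.

[2] E. Attal and R. Allez. Interlacing eigenvectors of large Gaussian matrices. arXiv:2409.17086, 2024.

[3] J. Bun, J.-P. Bouchaud and M. Potters. Overlaps between eigenvectors of correlated random matrices. *Phys. Rev. E* 98, 052145, 2018.

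[4] L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society, 2011.

[5] G. Cipolloni, L. Erdős, J. Henheik and D. Schröder. Optimal lower bound on eigenvector overlaps for non-Hermitian random matrices. *J. Funct. Anal.*, 2024. arXiv:2301.03549.

[6] V. Riabov, K. Tikhonov and J.-P. Bouchaud. Eigenvector overlaps of sample covariance matrices with intersecting time periods. arXiv:2509.25076, 2025.

[7] G. Cipolloni, L. Erdős and O. Kolupaiev. The non-Hermitian minor process. arXiv:2605.21265, 2026.

[8] P. Bousseyroux. A rank-two spherical transform for eigenvector and singular-vector overlaps. arXiv:2609.22334, 2026.

[9] A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350, 2001.

[10] A. Borodin. CLT for spectra of submatrices of Wigner random matrices. arXiv:1010.0898, 2010.

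[11] L. Li, M. Reed and A. Soshnikov. Central limit theorem for linear eigenvalue statistics for submatrices of Wigner random matrices. arXiv:1504.05933, 2015.

[12] R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98, 678–694, 2007.

[13] R. B. Dozier and J. W. Silverstein. Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices. *J. Multivariate Anal.* 98, 1099–1122, 2007.

[14] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[15] F. Götze and A. Tikhomirov. The rate of convergence of spectra of sample covariance matrices. *Theory Probab. Appl.* 54, 2010. arXiv:0712.3725.

[16] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, 2001.
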